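# A UNIVERSAL TRAFFIC NETWORK FOR THE SOLUTION MAPS OF PARAMETRIC QUASIVARIATIONAL PROBLEMS WITH COMPACT CONVEX DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which multivalued mappings occur as weak solution maps of parametric quasivariational inclusion problems with a scalar criterion. The data satisfy the usual continuity and convexity assumptions on metrizable compact convex subsets of locally convex spaces, the parameter lies in $[0,1]^p$, and $k$ continuous functions of the solution are observed. The mappings that occur are exactly those with a closed graph and a certain retraction property. All of them are demand-to-flow equilibrium maps of one planar acyclic traffic network, which depends only on $p$ and $k$. The network has two classes of users, and its link costs are separable, Lipschitz and strongly increasing, though in general not smooth. For continuous data we also characterize the possible pairs of weak and strong solution maps. In particular, on a fixed two-class network lower semicontinuity can fail on any prescribed meagre $F_\sigma$ set of demands, and it can happen that at almost every demand no equilibrium persists under small perturbations.

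**Key words.** quasivariational inclusion problems, lower and upper semicontinuity, weak and strong solutions, traffic network problems, superposition of functions, parametric fixed points

## 1. Introduction

Solution maps of parametric equilibrium problems are upper semicontinuous under mild assumptions. Every further stability property has proved much harder to obtain. Anh and Khanh [1] establish upper semicontinuity for the weak and strong solutions of quasivariational inclusion problems and apply it to traffic networks with flow-dependent demands. They point out that their general lower semicontinuity theorems do not apply to such networks, and they treat this case by additional monotonicity conditions.

Two further facts are known in great generality. Lower semicontinuity holds on a residual set of parameters [7], and the graph of a parametric fixed point problem has a connected component covering the parameter space [3, 22]. For traffic networks one may hope for more, since the costs have a very special form. With one class of users and strictly increasing link costs, the set of equilibrium path flows is continuous [13]. If the costs are Lipschitz and strongly increasing, the link flows are Lipschitz in the demands [25]. With several classes uniqueness can fail [16, 17], but this does not tell us what the equilibrium map can look like.

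Our aim is to find all the properties that these solution maps must have. Fix the number $p$ of parameters and the number $k$ of observed quantities. Theorem 4.1 shows that the following classes of multivalued mappings coincide:

- the mappings observed from the weak solutions of problem $(\mathrm P_{\rm w})$ below, under assumptions (A1)–(A3), in finite or infinite dimension;
- the mappings with a closed graph whose complement admits a certain retraction in dimension $\max\{k,p+3\}$;
- the equilibrium maps of **one fixed** planar network with two classes of users and Lipschitz, strongly increasing link costs;
- the equilibrium maps of **one fixed** network of the type studied in [1], with one class and a fixed affine flow-dependent demand.

The realizations are exact, and the observed flows determine the whole equilibrium. Thus, as soon as there are two classes, the network structure imposes no restriction on the observed flows beyond those valid for abstract problems.

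This is a traffic counterpart of the results on excess demand functions and equilibrium price sets in [5, 14]. The closest work we know concerns finite games. Nonempty compact semialgebraic subsets of a cube are projections of sets of Nash equilibria [10, 24]. Levy [11] showed that the fixed point correspondence of a continuous semialgebraic function is a projection of a Nash equilibrium correspondence. In those results the data are semialgebraic and finite-dimensional, and the size of the game depends on the object represented. Here there is no tameness assumption, the class of mappings is characterized, and the network is chosen before the mapping.

The proof has two parts. First we compress a problem of any dimension to dimension $\max\{k,p+3\}$. The use of stable homotopy for this purpose follows ideas of Dold [6] and of Gęba and Granas [8]. Then we apply the superposition theorems of Kolmogorov and Bari to obtain a system of fixed size whose only nonlinearities are monotone functions of one variable, and we implement this system by crossing streets. Simulating equations by equilibrium conditions is an idea from game theory [4, 10, 24].

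The rest of this section states the problems and the known results that we use. Section 2 introduces the retraction property. Section 3 proves that it is necessary, and Section 4 constructs the networks. Section 5 treats explicit criteria, lower semicontinuity, strong solutions and affine costs.

Throughout, $p,k\ge1$ and $\Lambda=[0,1]^p$. We write usc and lsc for upper and lower semicontinuous. We consider data satisfying the following assumptions.

(A1) $D$ and $E$ are nonempty metrizable compact convex subsets of Hausdorff locally convex spaces.

(A2) $K:D\times\Lambda\to2^D$ is usc and lsc, $T:D\times\Lambda\to2^E$ is usc, and both have nonempty closed convex values.

(A3) $f:E\times D\times D\times\Lambda\to\mathbb R$ is continuous, affine in its first argument and quasiconvex in its second.

The weak problem is

$(\mathrm P_{\rm w})$ Find $x\in K(x,\lambda)$ such that, $\forall y\in K(x,\lambda)$, $\exists t\in T(x,\lambda)$,
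$$f(t,y,x,\lambda)\in f(t,x,x,\lambda)+\mathbb R_+ .$$

The strong problem $(\mathrm P_{\rm s})$ has $\forall t$ in place of $\exists t$. The solution sets are denoted by $S_{\rm w}(\lambda)$ and $S_{\rm s}(\lambda)$. These are the inclusion problems of [1] with a scalar criterion. We need three special cases.

(a) For $D,E\subseteq\mathbb R^N$ and $f=\langle t,y\rangle$ we obtain the weak and strong quasivariational inequalities.

(b) A *two-class network* is a finite directed graph with origin–destination (O/D) pairs, each assigned to one of two classes. Of these pairs, $p$ have the demands $\lambda_1,\dots,\lambda_p$, and all others have demand 1. Every path joining a pair may be used. Each class has its own continuous nonnegative cost on each link, depending only on the total flow on that link. Path costs are sums of link costs. A feasible path flow is an *equilibrium* if every pair uses only its cheapest paths. This is an instance of (a), with $T$ the vector of path costs [21].

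(c) In an *elastic network* there is one class, the paths have capacities, and the demand vector $\rho(\bar F,\lambda)$ depends on the path flow $\bar F$. An equilibrium is a solution of (a), where $K(\bar F,\lambda)$ consists of the flows that respect the capacities and meet the demand $\rho(\bar F,\lambda)$. This is the model of [1, Section 5.2] with zero tolerance.

A real function has *slopes in* $[\alpha,\beta]$ if all its difference quotients lie in this interval. A map between simply connected spaces is an *$N$-equivalence* if it induces bijections on $\pi_i$ for $i<N$ and a surjection on $\pi_N$. The following results are known.

**Proposition 1.1.**

(i) (Kolmogorov [9]; see [12, Chapter 11].) *Every continuous function on a compact box in $\mathbb R^d$, $d\ge2$, has the form $\sum_{a=0}^{2d}\chi_a\big(\sum_{b=1}^d\varphi_{ab}(u_b)\big)$, where the $\chi_a$ are continuous and the $\varphi_{ab}$ are continuous and nondecreasing.*

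(ii) (Bari [2].) *Every continuous function on a compact interval has the form $\sum_{c=1}^3\alpha_c\circ\beta_c$, where the $\alpha_c$ and $\beta_c$ are absolutely continuous functions on compact intervals.*

(iii) (Freudenthal; see [15, Chapter 11].) *For $n\ge3$, the iterated suspension $\pi_i(S^{n-1})\to\pi_{i+m}(S^{n+m-1})$ is bijective for $i<2n-3$ and surjective for $i=2n-3$.*

(iv) ([15, Chapter 10].) *Let $e:Y\to Y'$ be an $N$-equivalence and $(X,A)$ a CW pair of dimension at most $N$. If $F:X\to Y'$ and $r:A\to Y$ satisfy $e\circ r\simeq F|_A$, then $r$ has an extension $\tilde r:X\to Y$ with $e\circ\tilde r\simeq F$.*

## 2. Retractions and fixed point sets

Put
$$n=\max\{k,p+3\},\qquad B_\nu=[-2,2]^\nu,\qquad B=B_n.$$
For $\nu\ge k$ we identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}\subseteq\mathbb R^\nu$. The distance to the empty set is $+\infty$. In this section $\Phi:\Lambda\to2^{[0,1]^k}$ is a multivalued mapping with graph $G$.

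**Definition 2.1.** $\Phi$ has the *retraction property in dimension* $\nu\ge k$ if $G$ is closed and there is a continuous map
$$r:(\Lambda\times B_\nu)\setminus G\to\partial B_\nu$$
with $r(\lambda,x)=x$ for all $(\lambda,x)\in\Lambda\times\partial B_\nu$. When no dimension is mentioned, we mean $\nu=n$.

The property clearly passes to any mapping into $[0,1]^k$ with a larger closed graph.

**Definition 2.2.** Let $D$ be as in (A1).

(i) $\Phi$ is *observed from* $S:\Lambda\to2^D$ if $\Phi(\lambda)=h(\lambda,S(\lambda))$ for all $\lambda$, with some continuous $h:\Lambda\times D\to[0,1]^k$.

(ii) A *Kakutani family* is a mapping $\Xi:\Lambda\times D\to2^D$ with closed graph and nonempty convex values. Its *fixed point map* is $\lambda\mapsto\{z\mid z\in\Xi(\lambda,z)\}$.

In two of the next proofs we damp a displacement by the distance to a closed set, as in [20].

**Proposition 2.1.** *If $\Phi$ has the retraction property in dimension $\nu$, there is a continuous $g:\Lambda\times B_\nu\to B_\nu$ with $G=\{(\lambda,x)\mid g(\lambda,x)=x\}$.*

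*Proof.* Let $\theta=\min\{1,\operatorname{dist}(\cdot,G)\}$. Off $G$, let $g(\lambda,x)$ be the projection of $x-\theta(\lambda,x)r(\lambda,x)$ onto $B_\nu$. On $G$, let $g(\lambda,x)=x$. Since $r$ is bounded, $g$ is continuous. Suppose $(\lambda,x)\notin G$. If $x$ is interior, then $g(\lambda,x)\ne x$ because $\theta r\neq0$. If $x\in\partial B_\nu$, then $g(\lambda,x)=(1-\theta)x\ne x$. □

**Proposition 2.2.** *Under* (A1)–(A3), *every mapping observed from $S_{\rm w}$ is observed from the fixed point map of a Kakutani family.*

*Proof.* On $D\times E$ put
$$\Xi(\lambda,x,t)=\Big(\operatorname*{argmin}_{y\in K(x,\lambda)}f(t,y,x,\lambda)\Big)\times T(x,\lambda).$$
The values are nonempty and convex, and the graph is closed by Berge's maximum theorem. By Sion's minimax theorem, applied to $(y,t)\mapsto f(t,y,x,\lambda)-f(t,x,x,\lambda)$, the element $t$ in $(\mathrm P_{\rm w})$ can be chosen independently of $y$. Hence the weak solutions are exactly the $x$-components of the fixed points. □

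Let $Q=[-1,1]^{\mathbb N}$. Its product topology is induced by the inner product norm $\|z\|^2=\sum_j2^{-j}z_j^2$.

**Proposition 2.3.** *If $\Phi$ is observed from the fixed point map of a Kakutani family, there are continuous maps $g:\Lambda\times Q\to[-\frac12,\frac12]^{\mathbb N}$ and $h:\Lambda\times Q\to[0,1]^k$ such that*
$$G=\{(\lambda,h(\lambda,z))\mid z=g(\lambda,z)\}.\tag{2.1}$$

*Proof.* Since $D$ is compact and metrizable, countably many continuous linear functionals separate its points. After scaling, they embed $D$ affinely and homeomorphically in $[-\frac12,\frac12]^{\mathbb N}$. We identify $D$ with its image. Let $Z\subseteq\Lambda\times D$ be the closed graph of the fixed point map.

For $w=(\lambda,z)\notin Z$ put $\delta_w=\operatorname{dist}(z,\Xi(w))>0$. Let $U_w$ be the open $\delta_w/2$-neighborhood of $\Xi(w)$ in $D$. It is convex. Since $\Xi$ is usc, there is $\eta_w>0$ such that
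$$\Xi(w')\subseteq U_w\quad\text{and}\quad z'\notin U_w$$
whenever $w'=(\lambda',z')$ is within distance $2\eta_w$ of $w$.

Take a locally finite partition of unity $(\phi_i)$ on the complement of $Z$, with $\phi_i$ supported in the ball of radius $\eta_{w_i}$ about some $w_i$. Choose $\xi_i\in\Xi(w_i)$ and put $g_0=\sum_i\phi_i\xi_i$. Given $w'\notin Z$, consider the centres $w_i$ with $\phi_i(w')>0$, and let $w$ be one with the largest radius. All these centres, and $w'$ itself, are within distance $2\eta_w$ of $w$. Hence $g_0(w')\in U_w$, and so $g_0(w')\ne z'$.

With $\theta=\min\{1,\operatorname{dist}(\cdot,Z)\}$, put $g=(1-\theta)z+\theta g_0$ off $Z$ and $g=z$ on $Z$. This is a continuous map $\Lambda\times D\to D$ whose fixed points form $Z$. Finally, compose $g$ and the observation $h$ with the metric projection $Q\to D$. □

## 3. The retraction property of solution maps

**Theorem 3.1.** *Every mapping $\Phi:\Lambda\to2^{[0,1]^k}$ observed from the fixed point map of a Kakutani family has the retraction property.*

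The dimension $n$ in this statement does not depend on $D$. One cannot simply pass to a limit of finite-dimensional problems, because the retraction property is not preserved by decreasing intersections of graphs (Example 5.1). We therefore construct the retraction by successive extensions.

Let $I^m=[-1,1]^m$. Let $\Omega_m$ be the space, with the uniform metric, of continuous maps $\varphi:I^m\to\mathbb R^{n+m}\setminus\{0\}$ such that
$$z_j\,\varphi_{n+j}(z)>0\quad\text{whenever }|z_j|=1,\qquad j=1,\dots,m.\tag{3.1}$$
Thus $\Omega_0=\mathbb R^n\setminus\{0\}$. Define $\Sigma:\Omega_m\to\Omega_{m+1}$ by $(\Sigma\varphi)(z,s)=(\varphi(z),s)$.

**Lemma 3.1.** *$\Sigma^m:\Omega_0\to\Omega_m$ is a $(2n-3)$-equivalence.*

*Proof.* We may assume $m\ge1$. Let $\Delta$ be the closed unit ball of $\mathbb R^{i+1}$. A map $S^i\to\Omega_m$ is a nowhere vanishing map $\varphi(a,z)$ on $S^i\times I^m$ satisfying (3.1). Extend it to $W=\Delta\times\partial I^m$ by
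$$|a|\,\varphi(a/|a|,z)+(1-|a|)(0,z).$$
The extension satisfies (3.1), so it has no zero. We obtain a map from the sphere $\partial(\Delta\times I^m)$ to $\mathbb R^{n+m}\setminus\{0\}$. This defines a map of sets of free homotopy classes
$$[S^i,\Omega_m]\to\pi_{i+m}(S^{n+m-1}).\tag{3.2}$$

We claim that (3.2) is bijective. The set $W$ has the homotopy type of $S^{m-1}$, and $\mathbb R^{n+m}\setminus\{0\}$ is $m$-connected. By the homotopy extension property, any map of the sphere can therefore be deformed to equal $(0,z)$ on $W$. This gives surjectivity. For the same reason, a homotopy between two of our extensions can be deformed, with its ends fixed, to equal the linear homotopy on $W$. The linear homotopy satisfies (3.1), which gives injectivity.

Taking $i=0,1$ shows that $\Omega_m$ is simply connected, so the left side of (3.2) is $\pi_i(\Omega_m)$. For $u:S^i\to\Omega_0$, the map assigned to $\Sigma^mu$ is $(a,z)\mapsto(|a|u(a/|a|),z)$. This is the $m$-fold suspension of $u$. Proposition 1.1(iii) completes the proof. □

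*Proof of Theorem 3.1.* Take $g$ and $h$ from Proposition 2.3. By (2.1), $G$ is compact. Put
$$A=\Lambda\times\partial B,\qquad X=(\Lambda\times B)\setminus G.$$
Let $X_0=A$. For $j\ge1$, let $X_j$ be the union of $A$ and all closed dyadic cubes of side $2^{-j}$ in $\Lambda\times B$ that miss $G$. Each $(X_{j+1},X_j)$ is a finite CW pair of dimension at most $p+n\le2n-3$. Every point of $X$ has a neighborhood contained in some $X_j$.

There are integers $0=m_0\le m_1\le\cdots$ such that the system
$$x=h(\lambda,z),\qquad z_i=g_i(\lambda,z)\quad(i\le m_j)\tag{3.3}$$
has no solution in $X_j\times Q$. For $j=0$ this holds because $h$ has values in the interior of $B$. For $j\ge1$, the solution sets of the finite subsystems form a decreasing sequence of compact sets. Their intersection is empty by (2.1), so one of them is empty.

Regard $I^m$ as a subset of $Q$ by adding zero coordinates, and put
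$$F_m(\lambda,x)(z)=\big(x-h(\lambda,z),\ (z_i-g_i(\lambda,z))_{i\le m}\big),\qquad z\in I^m.$$
For $m\ge m_j$ this defines a continuous map $F_m:X_j\to\Omega_m$. Indeed, there are no zeros by the choice of $m_j$, and (3.1) holds since $|g_i|\le\frac12$.

For $m'\ge m\ge m_j$ we have
$$F_{m'}\simeq\Sigma^{m'-m}F_m\quad\text{on }X_j.\tag{3.4}$$
To see this, for $z\in I^{m'}$ and $\tau\in[0,1]$ let $z^\tau=(z_1,\dots,z_m,\tau z_{m+1},\dots,\tau z_{m'})$, and use the homotopy
$$\Big(x-h(\lambda,z^\tau),\ (z_i-g_i(\lambda,z^\tau))_{i\le m},\ (z_i-\tau g_i(\lambda,z^\tau))_{m<i\le m'}\Big).$$
It satisfies (3.1). A zero would give a solution of (3.3), so there is none.

We now construct maps $r_j:X_j\to\Omega_0$, each extending the preceding one, such that $\Sigma^{m_j}r_j\simeq F_{m_j}$ on $X_j$. Start with $r_0(\lambda,x)=x$, which is homotopic to $F_0$ through $x-\tau h(\lambda,0)$. Given $r_j$, (3.4) yields $\Sigma^{m_{j+1}}r_j\simeq F_{m_{j+1}}$ on $X_j$. Lemma 3.1 and Proposition 1.1(iv) then provide $r_{j+1}$.

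Together the $r_j$ form a continuous map $r_\infty:X\to\mathbb R^n\setminus\{0\}$ equal to $x$ on $A$. The required map is $r=2r_\infty/\|r_\infty\|_\infty$. □

## 4. Universal traffic networks

Consider a network with $k$ marked links and given costs. We say that it *realizes* $\Phi$ if, for every $\lambda\in\Lambda$, taking the flows on the marked links is a bijection from the set of equilibrium path flows onto $\Phi(\lambda)$. By compactness, the graph of the equilibrium map is then homeomorphic to the graph of $\Phi$ by a homeomorphism preserving $\lambda$. In particular, the two mappings are lsc at the same points.

**Theorem 4.1.** *For all $p,k\ge1$ there exist a constant $c\ge1$, a planar acyclic two-class network $\mathcal N_{p,k}$, and an elastic network $\mathcal E_{p,k}$ with fixed capacities and a fixed affine demand function, each with $k$ marked links, such that the following are equivalent for every $\Phi:\Lambda\to2^{[0,1]^k}$.*

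(i) *$\Phi$ is observed from the weak solution map of a problem satisfying* (A1)–(A3).

(ii) *$\Phi$ is observed from the fixed point map of a Kakutani family.*

(iii) *$\Phi$ has the retraction property.*

(iv) *$\mathcal N_{p,k}$ realizes $\Phi$ for some link costs with slopes in $[1/c,c]$.*

(v) *$\mathcal E_{p,k}$ realizes $\Phi$ for some link costs with slopes in $[1/c,c]$.*

We need three lemmas.

**Lemma 4.1.** *There are an integer $q\ge n$ and linear forms $\ell_1,\dots,\ell_q$ in $(t,\lambda)\in\mathbb R^q\times\mathbb R^p$, depending only on $p$ and $k$, with the following properties. Each $\ell_i$ is either a coordinate of $\lambda$ or a combination of the $t_j$ with coefficients $0,\pm1$. If $\Phi$ has the retraction property, there are $\varepsilon\in(0,1]$ and continuous nondecreasing $\psi_i:\mathbb R\to[\frac14,\frac34]$ such that, for every $\lambda$, the map $t\mapsto\big((t_j-\frac12)/\varepsilon\big)_{j\le k}$ is a bijection from the solution set of*
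$$t_i=\psi_i(\ell_i(t,\lambda)),\qquad i=1,\dots,q,\tag{4.1}$$
*onto $\Phi(\lambda)$.*

*Proof.* Take $g:\Lambda\times B\to B$ from Proposition 2.1. Put $d=p+n$ and $u=(\lambda,x)$. By Proposition 1.1(i) and (ii), each coordinate of $g$ has the form
$$\sum_{a=0}^{2d}\sum_{e=1}^3\alpha_{ae}\Big(\beta_{ae}\Big(\sum_{b=1}^d\varphi_{ab}(u_b)\Big)\Big)$$
with $\alpha_{ae}$ and $\beta_{ae}$ absolutely continuous. Write $\alpha_{ae}=\alpha_{ae}^+-\alpha_{ae}^-$ and $\beta_{ae}=\beta_{ae}^+-\beta_{ae}^-$ with continuous nondecreasing terms. Extend all the monotone functions to $\mathbb R$ by their endpoint values. Let $P$ be the projection of $\mathbb R$ onto $[-2,2]$.

The coordinate in question is the last quantity computed by the equations
$$v_{ab}=\varphi_{ab}(u_b),\qquad w^\pm_{ae}=\beta^\pm_{ae}\Big(\sum_bv_{ab}\Big),$$
$$z^\pm_{ae}=\alpha^\pm_{ae}(w^+_{ae}-w^-_{ae}),\qquad o=P\Big(\sum_{a,e}(z^+_{ae}-z^-_{ae})\Big).$$
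Write down these equations for all $n$ coordinates. Call the left-hand variables $t_1,\dots,t_q$, with the $n$ outputs $o$ listed first, and substitute $t_j$ for the input $x_j$, $j\le n$.

The result is a system (4.1) with bounded continuous nondecreasing $\psi_i$, and its forms $\ell_i$ do not depend on $g$. In any solution $(t_1,\dots,t_n)$ lies in $B$, determines the other variables, and is a fixed point of $g(\lambda,\cdot)$. Conversely, each fixed point gives a solution. The fixed points form the set $\Phi(\lambda)\times\{0\}$.

Finally replace every variable $t_i$ by $\frac12+\varepsilon t_i$, with $\varepsilon$ small enough. Each form in $t$ changes by an increasing affine transformation, whose inverse we absorb in $\psi_i$. The new $\psi_i$ take values in $[\frac14,\frac34]$. □

The functions $\psi_i$ need not be Lipschitz. We remove this defect by Minty's parametrization of a monotone graph [18]. For a field
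$$H_i(y,\lambda)=b_i(y_i)-(Ly)_i-(C\lambda)_i,\qquad i=1,\dots,m,$$
where $L$ and $C$ are matrices, consider the variational inequality
$$y\in[0,1]^m,\qquad y_i>0\Rightarrow H_i\le0,\qquad y_i<1\Rightarrow H_i\ge0.\tag{4.2}$$
We call $b=(b_i)$ *$M$-admissible* if each $b_i$ is nondecreasing and $2M$-Lipschitz on $\mathbb R_+$, with $|b_i(0)|\le M$.

**Lemma 4.2.** *There are $m$, $M$ and integer matrices $L$ and $C\ge0$, depending only on $p$ and $k$, with the following property. If $\Phi$ has the retraction property, there is an $M$-admissible $b$ such that, for every $\lambda$, the first $k$ coordinates map the solution set of* (4.2) *bijectively onto $\Phi(\lambda)$.*

*Proof.* We use Lemma 4.1. The map $\mathrm{id}+\psi_i$ is an increasing homeomorphism of $\mathbb R$. Put
$$a_i=\psi_i\circ(\mathrm{id}+\psi_i)^{-1}=\mathrm{id}-(\mathrm{id}+\psi_i)^{-1}.$$
This function is nondecreasing and 1-Lipschitz, and has values in $[\frac14,\frac34]$. For real $t$ and $\ell$,
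$$t=a_i(t+\ell)\iff t=\psi_i(\ell).\tag{4.3}$$

Let $M=q+2$, $m=k+2q$ and $y=(x,s,t)\in[0,1]^k\times[0,1]^q\times[0,1]^q$. Write $\sigma_i=M(2s_i-1)$ and define
$$H_{x_j}=\tfrac12+\varepsilon x_j-t_j,\qquad H_{s_i}=a_i(\sigma_i)-t_i,\qquad H_{t_i}=\sigma_i-t_i-\ell_i(t,\lambda).\tag{4.4}$$
This field has the required form, with the functions $\frac12+\varepsilon u$, $a_i(M(2u-1))$ and $-M$ as the components of $b$. Note that $|t_i+\ell_i|<M$ on the cube.

Let $y$ solve (4.2). If $s_i=1$, then $H_{t_i}>0$, so $t_i=0$ and $H_{s_i}>0$, which is impossible. If $s_i=0$, then $H_{t_i}<0$, so $t_i=1$ and $H_{s_i}<0$, which is also impossible. Hence $H_{s_i}=0$, that is, $t_i=a_i(\sigma_i)\in[\frac14,\frac34]$. It follows that $H_{t_i}=0$, so $\sigma_i=t_i+\ell_i$. By (4.3), $t$ solves (4.1).

Conversely, a solution $t$ of (4.1) determines exactly one $s\in(0,1)^q$ with $\sigma_i=t_i+\ell_i$, and then all $H_{s_i}$ and $H_{t_i}$ vanish. If $\bar x\in\Phi(\lambda)$ corresponds to $t$, then $H_{x_j}=\varepsilon(x_j-\bar x_j)$. The remaining conditions therefore hold exactly when $x=\bar x$. □

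**Lemma 4.3.** *Let $L$ be a real $m\times m$ matrix, $C$ a nonnegative $m\times p$ matrix, and $M\ge1$. There are a planar acyclic two-class network with $m$ distinguished links and a constant $c$ with the following property. For every $M$-admissible $b$ there are link costs with slopes in $[1/c,c]$ such that, for every $\lambda$, the flows on the distinguished links map the equilibria bijectively onto the solutions of* (4.2).

*The cost of the first class on the $i$th distinguished link is $b_i$ plus a fixed affine function. All other costs are affine and independent of $b$.*

*Proof.* Put $L'=L+2I$ and $\kappa_i=1+2\sum_j|L'_{ij}|$. Choose an integer
$$J\ge1+\max_i\Big(4\sum_j|L'_{ij}|+\sum_jC_{ij}\Big).$$

*The graph.* The first class travels east and the second travels north. We start with the following streets.

- For each $i\le m$ there is an eastbound O/D pair with demand 1. It has one *main street*, whose flow we denote by $y_i$, and $J$ *side streets*.
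- For each $i\le m$ there is a northbound pair with demand 1 and two streets $i^+$ and $i^-$.
- For each $j\le p$ there is a northbound pair with demand $\lambda_j$ and one *parameter street*.

Draw the eastbound streets horizontally and the northbound streets vertically, so that every horizontal street crosses every vertical one. The streets of a pair are adjacent and are joined at their ends to its origin and destination. Cut the streets into links at the crossings. Replace each crossing by a short *junction link*, directed north-east and traversed by both streets. The graph is planar and acyclic. The distinguished links are the first links of the main streets.

*Street costs.* Suppose for now that only the streets can be used. With $u$ denoting the flow on the street itself, prescribe the following costs.

| Street | Cost |
|---|---|
| main street of pair $i$ | $b_i(u)+u+\kappa_i$ |
| side street of pair $i$ | $Ju+4\sum_j\big[(L'_{ij})_+F_{j^+}+(L'_{ij})_-F_{j^-}\big]+(C\lambda)_i$ |
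| $i^+$ | $2u$ |
| $i^-$ | $2u+y_i$ |
| parameter street | $u$ |

Here $F_{j^\pm}$ are street flows, $a_\pm=\max\{\pm a,0\}$, and $\lambda_j$ is the flow on the $j$th parameter street.

The $i$th northbound pair is in equilibrium if and only if $F_{i^\pm}=\frac12\pm\frac14y_i$. In an equilibrium the side streets of pair $i$ carry equal flows, since otherwise the one with the larger flow would be used and more expensive. Each therefore carries $(1-y_i)/J$ and costs
$$1-y_i+2\sum_j|L'_{ij}|+(L'y)_i+(C\lambda)_i=\kappa_i+y_i+(Ly)_i+(C\lambda)_i.$$
The cost of the main street minus this number is $H_i(y,\lambda)$. The remaining equilibrium conditions are thus exactly (4.2), and $y$ determines all street flows.

*Link costs.* The prescribed cost of each street $s$ has the form
$$\gamma_s(F_s)+\sum_{s'}\alpha_{ss'}F_{s'},$$
where $s'$ runs over the streets crossing $s$ and $\alpha_{ss'}\ge0$. Put $\alpha_s=\sum_{s'}\alpha_{ss'}$. By the table and the choice of $J$, the function $\gamma_s(u)-(1+\alpha_s)u$ is nondecreasing.

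Let $N_s$ be the number of links of $s$, and let $\delta=1/(2\max_sN_s)$. For the class of $s$, assign the following functions of the total link flow $u$:

- $(\alpha_{ss'}+\delta)u$ on the junction with $s'$;
- $\gamma_s(u)-\big(\alpha_s+\delta(N_s-1)\big)u+M$ on the first link of $s$;
- $\delta u$ on every other link of $s$.

These functions are nonnegative. Their slopes are at least $\delta$ and are bounded above independently of $b$. When only streets are used, their sum along $s$ is the prescribed cost plus $M+\delta\sum_{s'}F_{s'}$. The extra term is the same for all streets of one direction, so it does not affect the equilibrium conditions.

It remains to give each class a cost on the non-junction links of the other direction. Let this cost be $M'+u$, where $M'$ exceeds the cost of every street under every feasible flow. As link flows are at most $2m+p$, $M'$ can be chosen independently of $b$ and $\lambda$. Any path of an O/D pair which is not one of its streets contains such a link, and so is never cheapest. Allowing all paths therefore does not change the equilibria. □

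*Proof of Theorem 4.1.* Proposition 2.2 gives (i)⇒(ii), and Theorem 3.1 gives (ii)⇒(iii).

Let $m,M,L,C$ be as in Lemma 4.2. Let $\mathcal N_{p,k}$ be the corresponding network of Lemma 4.3, with the first $k$ distinguished links marked. The two lemmas give (iii)⇒(iv).

To define $\mathcal E_{p,k}$, choose $R\ge M$ with $R>1+|(L'y+C\lambda)_i|$ for all $i$, $y\in[0,1]^m$ and $\lambda\in\Lambda$. Take $m$ disjoint O/D pairs, each joined by two parallel links. Their flows are $y_i\in[0,1]$ and $w_i\in[0,2R]$, and the links carrying $y_1,\dots,y_k$ are marked. The demands are
$$\rho_i=R+(L'y+C\lambda)_i\in(1,2R-1).$$
The bounds on the second links are thus never active. Give the two links the costs $b_i(y_i)+y_i+R$ and $w_i$. When $w_i=\rho_i-y_i$, the difference of these costs is $H_i(y,\lambda)$. So the quasivariational inequality reduces to (4.2). This proves (iii)⇒(v), after enlarging $c$ if necessary.

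Both network problems are quasivariational inequalities satisfying (A1)–(A3). Observing the marked flows, truncated to $[0,1]$, gives (iv)⇒(i) and (v)⇒(i). □

**Remark 4.1.** The size of $\mathcal N_{p,k}$ is polynomial in $p$ and $k$. The number of classes in (iv) cannot be reduced: with one class and the same slope bounds, the equilibrium link flows are unique and Lipschitz in $\lambda$ [25].

## 5. Special cases

We call $\Phi$ *realizable* if it satisfies the conditions of Theorem 4.1.

### 5.1. Explicit criteria

For a closed graph $G$ put $G_\partial=G\cap(\partial\Lambda\times\mathbb R^k)$. Let $\omega\in\check H^p(G,G_\partial)$ be the pullback of a generator of $H^p(\Lambda,\partial\Lambda)$. We use Čech cohomology with integer coefficients.

**Theorem 5.1.** *Let $\Phi:\Lambda\to2^{[0,1]^k}$ have closed graph $G$.*

(a) *If $\Phi$ is realizable, some homomorphism $\check H^p(G,G_\partial)\to\mathbb Z$ sends $\omega$ to 1.*

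(b) *The converse holds if $p=1$ or $k\le2$.*

(c) *If $k=1$, then $\Phi$ is realizable if and only if no path in $(\Lambda\times[-2,2])\setminus G$ joins $\Lambda\times\{-2\}$ to $\Lambda\times\{2\}$.*

*Proof.* For $\nu\ge\max\{k,2\}$ put $W=\Lambda\times B_\nu$, $X=W\setminus G$ and $A=\Lambda\times\partial B_\nu$. Contractibility of $W$ and Alexander–Lefschetz duality [23, Chapter 6] give
$$H_{\nu-1}(X)\cong H_\nu(W,X)\cong\check H^p(G,G_\partial).$$
By naturality for the inclusion $G\subseteq\Lambda\times[0,1]^\nu$, the class of $\{\lambda\}\times\partial B_\nu$ corresponds to $\pm\omega$. By the universal coefficient theorem, the condition in (a) therefore means that a generator of $H^{\nu-1}(A)$ extends to $X$. A retraction in dimension $\nu=n$ provides such an extension. This proves (a).

The same condition says that the primary obstruction to extending the projection $A\to\partial B_\nu$ over $X$ vanishes [23, Chapter 8]. If $k\le2$, take $\nu=2$. The target is a circle, so there is no further obstruction. Proposition 2.1 then gives condition (ii) of Theorem 4.1.

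If $p=1$, take $\nu=n\ge4$. Since $\dim X=n+1$ and $\pi_n(S^{n-1})=\mathbb Z/2$, the only further obstruction lies in $H^{n+1}(X,A;\mathbb Z/2)$. With coefficients $\mathbb Z/2$ we have $H_{n+2}(W,X)=0$ and $H_{n+1}(W,A)=0$. The exact sequence of the triple gives $H_{n+1}(X,A)=0$, so the obstruction group vanishes. This proves (b).

For (c), suppose that a retraction $r$ exists and that $(\lambda(\tau),u(\tau))$, $\tau\in[-2,2]$, is a path of the stated kind. The map
$$(\tau,x_2,\dots,x_n)\mapsto r(\lambda(\tau),u(\tau),x_2,\dots,x_n)$$
has no zero on $B$, and its $j$th coordinate equals $\pm2$ on the corresponding faces. This contradicts the Poincaré–Miranda theorem.

If there is no such path, there is a locally constant function $\sigma$ with values $\pm1$ on the complement of $G$, equal to $\pm1$ on $\Lambda\times\{\pm2\}$. Let $g(\lambda,u)$ be the projection of $u-\sigma(\lambda,u)\operatorname{dist}((\lambda,u),G)$ onto $[-2,2]$, with $g=u$ on $G$. Then $g$ is continuous and its fixed points form $G$. □

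For $p=1$, Browder's theorem [3] says that the graph of a fixed point map contains a connected set joining the two ends. The next example shows that solution maps obey a strictly stronger condition.

**Example 5.1.** Let $Y\subseteq[0,1]^3$ be a copy of the dyadic solenoid, the compact connected group with character group $\mathbb Z[\frac12]$. Choose $a\in Y$ outside the path component of $0$. Choose a continuous $\ell:Y\to[0,1]$ with $\ell^{-1}(0)=\{0\}$ and $\ell^{-1}(1)=\{a\}$. The graph $G$ of $\Phi=\ell^{-1}$ is homeomorphic to $Y$. It is thus compact and connected, and it covers $[0,1]$. We show that $\Phi$ is not realizable.

The group $\check H^1(G,G_\partial)$ consists of the homotopy classes of maps $(Y,\{0,a\})\to(\mathbb R/\mathbb Z,0)$, and $\omega=[\ell]$. Suppose a homomorphism $w$ into $\mathbb Z$ has $w(\omega)=1$. For a character $\chi$, choose a real $s\equiv\chi(a)\pmod1$ and put
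$$V(\chi)=s+w[\chi-s\ell].$$
This number does not depend on $s$, is additive in $\chi$, and is congruent to $\chi(a)$. Hence $\tau\mapsto(\tau V\bmod1)$, $0\le\tau\le1$, is a path from $0$ to $a$ in $Y=\operatorname{Hom}(\mathbb Z[\frac12],\mathbb R/\mathbb Z)$. This is a contradiction.

On the other hand, every closed $\varepsilon$-neighborhood of $G$ in $[0,1]^4$ contains a path joining $\lambda=0$ to $\lambda=1$. Pullback along this path gives the homomorphism required in Theorem 5.1(b). So $G$ is a decreasing intersection of realizable graphs.

### 5.2. Lower semicontinuity of traffic equilibria

Let $S(\lambda)$ be the set of equilibrium path flows. We say that $F\in S(\lambda)$ *persists* if $\operatorname{dist}(F,S(\lambda'))\to0$ as $\lambda'\to\lambda$.

**Corollary 5.1.** *Consider $\mathcal N_{p,k}$ with link costs having slopes in $[1/c,c]$.*

(a) *If $\Phi$ has a closed graph and contains a mapping with closed graph and nonempty convex values, then $\Phi$ is realized. In particular, every continuous function $\Lambda\to[0,1]^k$ gives the marked flows of an equilibrium that is unique for every $\lambda$.*

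(b) *For $k=1$, a subset of $\Lambda$ is the set where $S$ fails to be lsc, for some costs, if and only if it is a meagre $F_\sigma$ set.*

(c) *For $p=k=1$ there are costs such that, at almost every $\lambda$, no equilibrium persists.*

*Proof.* (a) If $\Phi_0\subseteq\Phi$ is the convex-valued mapping, then $\Phi_0$ is the fixed point map of $\Xi(\lambda,z)=\Phi_0(\lambda)$. The retraction property passes from $\Phi_0$ to $\Phi$.

(b) Since $S$ is usc with nonempty compact values, the set in question is its set of discontinuities for the Hausdorff metric. It is therefore an $F_\sigma$ set, and it is meagre by [7]. Conversely, let the sets $\Lambda_j$ be closed and nowhere dense, and put
$$\Phi(\lambda)=\{0\}\cup\{1/j\mid\lambda\in\Lambda_j\}.$$
This mapping is realized by (a). It equals $\{0\}$ exactly on the dense complement of $\bigcup_j\Lambda_j$, and is lsc exactly there.

(c) Choose pairwise disjoint Cantor sets $\Lambda_j\subseteq[0,1]$ whose union has full measure. Let $\Phi_j=[0,1]$ on $\Lambda_j$. On each complementary interval let $\Phi_j$ be constantly $\{0\}$ or constantly $\{1\}$, in such a way that intervals of both kinds accumulate at every point of $\Lambda_j$. Then $\Phi=\sum_{j\ge1}4^{-j}\Phi_j$ has a closed graph and interval values, so it is realized.

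Let $\lambda\in\Lambda_j$. Near $\lambda$ the terms with index less than $j$ are constant singletons, while the sum of the later terms lies in $[0,4^{-j}/3]$. Hence there are $\lambda'$ and $\lambda''$ arbitrarily close to $\lambda$ such that every point of $\Phi(\lambda')$ is at distance at least $\frac23\,4^{-j}$ from $\Phi(\lambda'')$. No equilibrium at $\lambda$ can persist. □

### 5.3. Weak and strong equilibria

If a link cost is an interval, the weak and strong equilibria are the solutions of $(\mathrm P_{\rm w})$ and $(\mathrm P_{\rm s})$, with $T$ the resulting set of path cost vectors. Both solution maps are shown to be closed in [1, Corollary 5.7]. For continuous convex-valued data, the next theorem gives all the restrictions on the pair.

**Theorem 5.2.** *For $\Phi,\Psi:\Lambda\to2^{[0,1]^k}$ the following are equivalent.*

(a) *$\Phi$ and $\Psi$ are observed, by the same $h$, from $S_{\rm w}$ and $S_{\rm s}$ for data satisfying* (A1)–(A3) *with $T$ also lsc.*

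(b) *$\Phi$ has the retraction property, and the graph of $\Psi$ is a closed, possibly empty, subset of the graph of $\Phi$.*

(c) *$\Phi$ and $\Psi$ are the flows on the first $k$ marked links at the weak and strong equilibria of $\mathcal N_{p,k+1}$, for costs as in Theorem 4.1 with the interval $[0,|u-\frac12|]$ added to the cost of the last marked link.*

*Proof.* (a)⇒(b). Apply Theorem 4.1 to $\Phi$. Clearly $S_{\rm s}\subseteq S_{\rm w}$. The graph of $S_{\rm s}$ is compact, since $K$ is closed, $K$ and $T$ are lsc, and $f$ is continuous. Hence the graph of $\Psi$ is closed.

(b)⇒(c). Put $d(\lambda,x)=\min\{\frac14,\operatorname{dist}((\lambda,x),\operatorname{graph}\Psi)\}$. The mapping
$$\Phi'(\lambda)=\{(x,\tfrac12+d(\lambda,x))\mid x\in\Phi(\lambda)\}$$
satisfies condition (ii) of Theorem 4.1, because $\Phi$ does. Realize it on $\mathcal N_{p,k+1}$ by the construction of Section 4, and add the interval.

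Selecting a value $\tau$ in the interval replaces $H_{x_{k+1}}$ in (4.4) by $H_{x_{k+1}}+\tau$. The variable $x_{k+1}$ occurs in no other component of $H$, so the conditions on all other variables are unchanged. By the proof of Proposition 2.2, a weak equilibrium is an equilibrium for one value of $\tau$. Its first $k$ marked flows therefore lie in $\Phi(\lambda)$, and $\tau=0$ gives all of $\Phi(\lambda)$.

A strong equilibrium is in particular an equilibrium for $\tau=0$. Such an equilibrium has $x_{k+1}=\frac12+d\in(0,1)$ and $H_{x_{k+1}}=0$. It remains an equilibrium for all $\tau\in[0,d]$ if and only if $d=0$, that is, if and only if its first $k$ marked flows lie in $\Psi(\lambda)$.

(c)⇒(a). The sets of path cost vectors are segments depending continuously on the flow, so the network problem satisfies the assumptions in (a). □

### 5.4. Affine costs

Theorem 4.1 uses nonsmooth costs to keep the network fixed. If the network may depend on $\Phi$, affine costs suffice for all polyhedral examples.

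**Theorem 5.3.** *A mapping $\Phi:\Lambda\to2^{[0,1]^k}$ is realized by some planar acyclic two-class network with strictly increasing affine link costs if and only if it has the retraction property and its graph is a finite union of polytopes.*

*Proof.* Suppose the costs are affine. For each set of paths, the conditions that these paths are cheapest and that all others are unused are linear in the flow and in $\lambda$. So the graph is a finite union of polytopes. The retraction property follows from Theorem 4.1.

Conversely, triangulate $\Lambda\times B$ so that $A=\Lambda\times\partial B$ is a subcomplex and $G$ is a full subcomplex. Let $Y\supseteq A$ be the union of the simplices disjoint from $G$. Linear interpolation of $r$ on a sufficiently fine subdivision of $Y$ gives a nowhere vanishing piecewise affine map $r'$, equal to $x$ on $A$.

Every simplex is the join of a face in $G$ and a face in $Y$, one of which may be empty. So the formula $v((1-\tau)a+\tau a')=\tau r'(a')$, with $a$ and $a'$ in these faces, defines a continuous piecewise affine field whose zero set is $G$. Let $g$ be the projection of $x-v(\lambda,x)$ onto $B$. It is piecewise affine, and its fixed points form $G$, as in Proposition 2.1.

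Each coordinate of $g$ is a maximum of minima of affine functions [19]. Since $\max\{a,a'\}=a+(a'-a)_+$, it can be computed by finitely many affine operations and positive parts. Introduce variables in $[0,1]$ for the following quantities:

- the observed coordinates $x_1,\dots,x_k$;
- the rescaled coordinates $(x_j+2)/4$, $j\le n$;
- a copy of each $\lambda_j$;
- each positive part, divided by a sufficiently large constant.

The equation $x=g(\lambda,x)$ becomes a system in which each variable equals the projection onto $[0,1]$ of an affine function. Its solutions correspond bijectively to the fixed points. The parameter enters only the equations for its copies, with coefficient 1. The system is therefore of the form (4.2), with $b_i(u)=u+\text{const}$ and $C\ge0$. Lemma 4.3 gives the required network. □
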